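# THE LOCAL AND GLOBAL STABILITY REGIONS OF MEAN–CVaR MODELS WITH MIXED–INTEGER RECOURSE AND NORMAL DATA

Claude

*Autonomous unpublished manuscript*

We determine which sets can occur as the sets of risk-aversion parameters and contamination weights for which a given solution of a mean-CVaR model remains globally, or locally, optimal. The models have rational data, a polytope of first-stage decisions, complete and dual feasible mixed-integer recourse, and possibly degenerate normal distributions. The given decision is rational and its CVaR threshold is computable. We prove that the possible pairs of regions are exactly those described by a recursively enumerable system of bilinear inequalities, and that one normal random variable suffices to realize each pair. Consequently, a critical contamination weight can be a noncomputable number. In one fixed model, local optimality cannot be decided even with an oracle for the halting problem, although this oracle decides global optimality. In a related model, no algorithm approximates the contamination derivative within a prescribed error. For one random variable, the regions are o-minimally definable if the technology matrix is deterministic, the recourse is continuous, or the distribution is truncated.

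*Keywords:* mean-CVaR model, mixed-integer recourse, random technology matrix, stability regions, contamination techniques, computability

*Classification:* 90C15, 90C11, 90C31, 03D35

## 1. INTRODUCTION

A decision obtained from a mean-risk model depends on two inputs which are rarely known exactly: the probability distribution and the weight given to risk. Stability analysis asks how far they can be changed before the decision has to be revised, cf. [18]. The contamination technique [6] makes this a question about finitely many parameters, by mixing the original distribution with stress distributions.

With integer recourse variables the objective is not convex, so local minimizers have to be studied along with global ones. Continuity results were obtained in [19] for the expectation and in [20] for Conditional Value at Risk (CVaR). Branda [2] extended the latter to a random technology matrix. He also found the directional derivatives of the local optimal value with respect to the contamination weight and the risk-aversion parameter, and used them to construct bounds. These derivatives describe the response to an infinitesimal change. They do not identify the parameters for which a given solution remains optimal. We call the set of these parameters the *global stability region* of the solution, and define its *local stability region* in the same way. The upper contamination bound of [2] is exact precisely on the global stability region of the solution that attains the derivative.

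With finitely many scenarios and fixed risk aversion, a global stability region is a polytope. We will characterize both regions for normal distributions, rational data and a polytope of first-stage decisions. Two restrictions are easy to foresee: the objective is affine in each parameter, and its values can be approximated by an algorithm. Our main result, Theorem 3.5, says that there are no others. For example, at a fixed rational risk aversion the global regions are exactly the effectively closed convex sets, and the local regions are exactly the convex effective $F_\sigma$ sets. It follows that recognizing a local minimizer can be strictly harder, in the sense of computability, than recognizing a global one.

The lower bounds that we know from the literature on two-stage problems concern running time. Linear recourse is #P-hard [7, 8], even with one random variable [3], and there are conditional doubly exponential bounds for integer recourse with finitely many scenarios [9]. In deterministic optimization, integer programming with quadratic constraints is undecidable [10], and testing local optimality in quadratic programming is co-NP-hard [14]. Our proof uses the Davis–Putnam–Robinson–Matiyasevich theorem [12]. Enforcing integrality by a periodic function is an idea of Richardson [16]. Encoding products by proportions is familiar from the constructions behind Mnëv's universality theorem [13]. A noncomputable critical parameter was found earlier in quantum many-body theory [15].

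Section 2 introduces the model and the regions, and proves a representation result for mixed-integer value functions. Section 3 proves the characterization. Section 4 applies it to the contamination technique and examines the role of the assumptions.

## 2. MEAN–CVAR MODEL AND ITS STABILITY REGIONS

### 2.1. Mean–CVaR model

Let $X\subset\mathbb R^n$ be a nonempty rational polytope. The loss caused by $x\in X$ is $c^Tx+\Phi(h-Tx)$, where

$$\Phi(z)=\min\{q^Ty+q'^Ty':\ Wy+W'y'=z,\ y\ge0 \text{ integer},\ y'\ge0\},\qquad z\in\mathbb R^s .$$

The data $c,q,q',W,W'$ are rational. We make the usual assumptions:

(A1) complete recourse: the problem is feasible for every $z\in\mathbb R^s$;

(A2) dual feasibility: $W^Tu\le q$ and $W'^Tu\le q'$ for some $u\in\mathbb R^s$.

Let $\omega$ be a standard normal vector. For $j=0,\dots,d$, let $(h_j(\omega),T_j(\omega))$ be an affine function of $\omega$ with rational coefficients. Denote its distribution by $\mu_j$ and the corresponding loss by $Z_j(x,\omega)$. The contaminated distributions are

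$$\mu^t=\sum_{j=0}^d t_j\mu_j,\qquad t\in\Delta_d=\Big\{t\in\mathbb R^{d+1}_+:\ \sum_j t_j=1\Big\}.$$

Fix a rational $\alpha\in(0,1)$. By the minimization formula for CVaR [17], the mean-CVaR problem with risk aversion $\rho\in[0,1]$ is to minimize

$$f(\eta,x;\rho,\mu^t)=\sum_{j=0}^d t_j\Big[(1-\rho)\,\mathrm EZ_j(x,\omega)+\rho\Big(\eta+\frac{\mathrm E[Z_j(x,\omega)-\eta]^+}{1-\alpha}\Big)\Big] \tag{1}$$

over $(\eta,x)\in\mathbb R\times X$.

A *normal model* consists of these data and a reference point $(\bar\eta,\bar x)\in\mathbb R\times X$, where $\bar x$ is rational and $\bar\eta$ is computable. A number is computable if an algorithm approximates it to any requested accuracy.

### 2.2. Stability regions

The *global stability region* $\mathcal G$ of a normal model is the set of all $(\rho,t)\in[0,1]\times\Delta_d$ for which $(\bar\eta,\bar x)$ minimizes (1) on $\mathbb R\times X$. The *local stability region* $\mathcal L$ is the set of those for which it is a local minimizer, not necessarily strict.

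For $b=(b_j,b'_j)_{j=0}^d$ put

$$\ell_b(\rho,t)=\sum_{j=0}^d t_j\big((1-\rho)b_j+\rho b'_j\big).$$

An *enumerable system* is a recursively enumerable set $\mathcal R\subset\mathbb Z_+\times\mathbb Q^{2d+2}$, that is, a set which can be listed by an algorithm. We read $(m,b)\in\mathcal R$ as the inequality $\ell_b\ge0$ with *level* $m$. Define

$$\begin{aligned}
\mathcal G_m(\mathcal R)&=\{(\rho,t)\in[0,1]\times\Delta_d:\ \ell_b(\rho,t)\ge0\ \text{ for all }(m',b)\in\mathcal R\text{ with }m'\ge m\},\\
\mathcal G(\mathcal R)&=\mathcal G_0(\mathcal R),\qquad \mathcal L(\mathcal R)=\bigcup_{m\ge0}\mathcal G_m(\mathcal R).
\end{aligned}$$

### 2.3. Mixed–integer value function

Let $\Phi_{LP}$ be the value function of the continuous relaxation. Under (A1) and (A2), every optimal solution of the relaxation lies within a distance independent of $z$ of an optimal mixed-integer solution [1, 5]. Hence $\Phi-\Phi_{LP}$ is bounded, $\Phi$ has at most linear growth, and there is an optimal $y$ of norm $O(1+\|z\|)$.

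On a bounded rational box, $\Phi$ is therefore the minimum of finitely many value functions of linear programs. In particular, it is affine on each relatively open cell of a finite arrangement of rational hyperplanes. This description can be computed from the box by Fourier–Motzkin elimination.

The next proposition adapts the standard disjunctive representation [11] so that (A1) holds in all rows.

**Proposition 2.1.** Let $D=[-1,1]^N$. Let $g(a,\theta)$ be Lipschitz on $\mathbb R^N\times\mathbb R$ and 1-periodic in $\theta$. Suppose that on $D\times[0,1]$ it is nonnegative and piecewise affine with rational data. Then there are a Lipschitz value function $\Phi$ with rational data and nonnegative costs satisfying (A1) and (A2), a rational vector $z^0$ and a constant $M$ such that

$$\operatorname{dist}_1(a,D)\le\Phi(z^0,a,\theta)-g(a,\theta)\le2M\operatorname{dist}_1(a,D)\qquad\text{for all }(a,\theta).$$

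Here $\operatorname{dist}_1$ is the distance in the norm $\|\cdot\|_1$.

*Proof.* Choose an integer $M$ such that $g$ is $(M-1)$-Lipschitz in $\|\cdot\|_1$. Triangulate $D\times[0,1]$ into rational simplices on which $g$ is affine, and let $v_{il}$ be the vertices of the $i$th simplex. With nonnegative integer variables $y_i,y^+,y^-$ and nonnegative real variables $\lambda_{il}$, consider the rows

$$\sum_iy_i=1,\qquad \sum_l\lambda_{il}-y_i=0\ \ \text{for all } i,\qquad \sum_{i,l}\lambda_{il}v_{il}+(0,y^+-y^-)=(a,\theta).$$

The right-hand sides of the first two groups form $z^0$. Give $\lambda_{il}$ the cost $g(v_{il})$, and give the integer variables no cost. Add slack variables of both signs to every row. Their cost is $M$ in the last group and $M'=3\max_{i,l}\big(g(v_{il})+M\|v_{il}\|_1\big)$ in the first two groups. The slacks give (A1) and Lipschitz continuity, and (A2) holds with $u=0$.

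Suppose that a solution has total absolute residual $e$ in the first two groups. If $\sum_iy_i=1$, we remove the residual by deleting the weights outside the selected simplex and bringing the remaining weights to sum one. This changes $\lambda$ by $e$ in $\|\cdot\|_1$. Otherwise $e\ge1$ and $\|\lambda\|_1\le1+e$, so passing to any exact solution of these rows changes $\lambda$ by at most $2+e\le3e$. In both cases the other costs increase by at most $M'e$, which is the amount saved. We may thus take $e=0$, and by periodicity

$$\Phi(z^0,a,\theta)=\min_{(a',\theta')\in D\times\mathbb R}\ g(a',\theta')+M\|(a,\theta)-(a',\theta')\|_1 .$$

Both bounds follow from the Lipschitz property of $g$. □

## 3. CHARACTERIZATION OF THE STABILITY REGIONS

### 3.1. Necessary condition

The following result requires no continuity of $\Phi$.

**Proposition 3.1.** For every normal model there is an enumerable system $\mathcal R$ with $\mathcal G=\mathcal G(\mathcal R)$ and $\mathcal L=\mathcal L(\mathcal R)$.

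*Proof.* By (1),

$$f(\eta,x;\rho,\mu^t)-f(\bar\eta,\bar x;\rho,\mu^t)=\ell_{B(\eta,x)}(\rho,t)$$

for a vector $B(\eta,x)$ of differences of expectations. For rational $(\eta,x)$ this vector can be computed to any accuracy. Indeed, on a bounded box of values of $\omega$ the losses have a computable piecewise affine description, and linear growth controls the integrals outside the box.

We next show that every $(\eta,x)\in\mathbb R\times X$ is a limit of rational feasible points along which $B$ converges to $B(\eta,x)$. Let $A$ be the smallest rational affine subspace containing $x$, and take rational points $x^i\in A$ converging to $x$. Every constraint of $X$ which is active at $x$ is active on $A$, so $x^i\in X$ for large $i$.

Fix $j$ and a rational hyperplane of $\mathbb R^s$. The hyperplane contains $z=h_j(\omega)-T_j(\omega)x$ either for a null set of $\omega$ or for all $\omega$. The second alternative is a system of rational linear equations in $x$, so it then holds throughout $A$. There are countably many rational hyperplanes. Hence, for almost every $\omega$, each of them which contains $z$ also contains all the points $z^i=h_j(\omega)-T_j(\omega)x^i$. For such $\omega$, the points $z^i$ eventually lie in the cell of $z$ described in Section 2.3, and $\Phi(z^i)\to\Phi(z)$. Dominated convergence proves the claim, with any rational $\eta^i\to\eta$.

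Let $\mathcal R$ consist of all $(m,b)$ such that $b>B(\eta,x)$ componentwise for some rational feasible $(\eta,x)$ with $m\|(\eta,x)-(\bar\eta,\bar x)\|<1$. This set is recursively enumerable. The value $\ell_b(\rho,t)$ is continuous and nondecreasing in $b$. By the claim, $(\rho,t)\in\mathcal G_m(\mathcal R)$ therefore holds exactly when the reference point is optimal among the feasible points at distance less than $1/m$ from it, where $1/0=\infty$. □

### 3.2. Construction of a model

Fix an enumerable system $\mathcal R$. In the model below, a first-stage decision proposes an inequality together with an integer certificate that it belongs to $\mathcal R$. The second stage charges penalties for errors in the certificate. It also pays a reward, whose weighted expectation can be positive only if the proposed inequality is violated. The reward is paid so far out in the tail that it never compensates for a false certificate.

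**Arithmetic data.** The random vector is now a single standard normal variable $\xi$, with $\alpha$-quantile $\xi_\alpha$. Choose an integer $C\ge|\xi_\alpha|+4$. For a vector $a=(a_j^+,a_j^-)_{j=0}^d$ write

$$\kappa=1-\rho+\frac{\rho}{1-\alpha},\qquad \langle a\rangle=\sum_{j=0}^dt_j\big(\kappa a_j^++(1-\rho)a_j^-\big).$$

Note that $\kappa\ge1$. If $a_j^+(b)=(1-\alpha)b'_j$ and $a_j^-(b)=b_j-(1-\alpha)b'_j$, then $\langle a(b)\rangle=\ell_b(\rho,t)$.

Consider integer vectors $(u_1,\dots,u_{2d+4})$, and denote their last $2d+2$ entries also by $u_j^\pm$. Let $\mathcal E$ be the set of such vectors with all entries at least $C$ which satisfy

$$u_1=m+C,\qquad u_j^\pm-u_2=Na_j^\pm(b)+1\quad(j=0,\dots,d) \tag{2}$$

for some $(m,b)\in\mathcal R$ and some integer $N\ge1$. This set is recursively enumerable.

The Davis–Putnam–Robinson–Matiyasevich theorem [12] states that every recursively enumerable set of nonnegative integer vectors is a projection of the set of nonnegative integer zeros of a polynomial with integer coefficients. Apply it to $\mathcal E$, shift the auxiliary unknowns by $C$, and introduce new unknowns for the products needed to form the monomials. We obtain integers $e_0,\dots,e_r$ and a set $\mathcal T$ of index triples such that $\mathcal E$ is the projection of the set of integer solutions of

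$$e_0+\sum_{i=1}^re_iu_i=0,\qquad u_l=u_iu_k\ \ \big((i,k,l)\in\mathcal T\big),\qquad u_1,\dots,u_r\ge C. \tag{3}$$

Put $\delta=1/\big(10+10\sum_i|e_i|\big)$ and $K=24/\delta^2$.

**First stage.** Let $X$ consist of all $x=(x_0,x_1,\dots,x_r,p_0,p_1,v)\in[0,1]^{r+4}$ with

$$\sum_{i=0}^re_ix_i=0,\qquad x_i\ge Cx_0\ \ (1\le i\le r),\qquad x_l\ge Cx_i\ \ \big((i,k,l)\in\mathcal T\big).$$

The reference decision is $\bar x=0$. The coordinates $x_j^\pm$ correspond to $u_j^\pm$. Put $H=x_1+\dots+x_r$. When $x_0>0$, put $w_i=x_i/x_0$ and $U=H/x_0$.

**Penalties.** Let $\sigma$ be the odd 1-periodic function with $\sigma(\theta)=\min\{\theta,\frac12-\theta\}$ on $[0,\frac12]$. For $1\le i\le r$ and $(i,k,l)\in\mathcal T$, respectively, define

$$\begin{aligned}
P_i&=\big[\min\{x_i-x_0\xi,\ x_0\xi-x_i+\tfrac12x_0,\ \sigma(\xi)\}\big]^+
+\big[\min\{x_0\xi-x_i,\ x_i-x_0\xi+\tfrac12x_0,\ -\sigma(\xi)\}\big]^+,\\
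P_{ikl}&=\big[\min\{x_0\xi-x_k,\ x_l-x_i\xi\}\big]^++\big[\min\{x_k-x_0\xi,\ x_i\xi-x_l\}\big]^+ .
\end{aligned}$$

Define also

$$P_0=\big[\min\{\sigma(\xi)-v,\ x_1(\xi-C),\ x_0-x_1(\xi-C)\}\big]^+ .$$

Let $P(\xi,x)$ be the sum of all these functions. The constraints of $X$ imply that $P=0$ for $\xi\le C-1$.

For an interval $J=[\theta_1,\theta_2]$ let $\Lambda_J(\xi)=[\min\{\xi-\theta_1,\theta_2-\xi\}]^+$. Its integral is $|J|^2/4$.

**Proposition 3.2.** Let $x\in X$ and $x_0>0$.

(i) If $w_i$ is an integer, then $P_i\equiv0$. In general $P_i\ge x_0\Lambda_J$, where $J$ joins $w_i$ to a nearest integer.

(ii) If $w_l=w_iw_k$, then $P_{ikl}\equiv0$. In general $P_{ikl}\ge x_0\Lambda_J$, where $J$ joins $w_k$ to $w_l/w_i$.

(iii) If $v\ge1/w_1$, then $P_0\equiv0$. If $v\le1/(2w_1)$, then $P_0\ge x_0\Lambda_J$ with $J=[C+1/(2w_1),\,C+1/w_1]$.

All these intervals lie in $[0,2U]$.

*Proof.* (i) The first summand can be positive only on $(w_i-\frac12,w_i)$, and the second only on $(w_i,w_i+\frac12)$. If $w_i$ is an integer, the sign of $\sigma$ makes both vanish. If $u<w_i\le u+\frac12$ for an integer $u$, then all three entries of the first minimum are at least $x_0\Lambda_J$ on $J=[u,w_i]$, because $x_0\le1$. The second minimum treats the case $u-\frac12\le w_i<u$ in the same way.

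(ii) The functions $x_0(\xi-w_k)$ and $x_i(\xi-w_l/w_i)$ have opposite signs exactly between their zeros. There $P_{ikl}$ is the smaller of their absolute values, and elsewhere it vanishes. It remains to use $x_i\ge x_0$.

(iii) The function $P_0$ vanishes outside $[C,C+1/w_1]$. On this interval $\sigma(\xi)=\xi-C$, since $w_1\ge4$. This gives the first assertion. If $v\le1/(2w_1)$, each entry of the minimum is at least $x_0\Lambda_J$ on $J$.

The last statement follows from $C\le w_i\le U$. □

**Rewards.** For $0\le\zeta\le1$ put

$$\Gamma=\min\{p_0\xi-p_1,\ x_0\xi-3H\},\qquad R(\xi,x,\zeta)=\min\{\zeta,[\Gamma+H]^+\}-\min\{x_2,[\Gamma]^+\}.$$

On $X$ we have $|R|\le1$. Moreover, $R\ne0$ requires $x_0\xi>2H$, and hence $x_0>0$ and $\xi>2C$. Define

$$g_j(\xi,x)=KP(\xi,x)+R(\xi,x,x_j^+)+R(-\xi,x,x_j^-).$$

**Second stage.** Let $x'$ be $x$ without the coordinate $v$. All the $g_j$ are obtained from one function $g(a,\theta)$ by substituting

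$$a=(x,\ \xi x',\ x_j^+,\ x_j^-),\qquad\theta=\xi. \tag{4}$$

This function is built from rational affine functions and $\sigma$ by linear combinations, minima and maxima. Proposition 2.1 therefore applies to $g+c_0$ for a sufficiently large positive integer $c_0$. We add one separate row with continuous recourse, whose value is $[\xi+C]^+$, and take $c=0$.

By (4), the right-hand side has the form $h_j(\xi)-T_j(\xi)x$, and only deterministic entries depend on $j$. The losses satisfy

$$\vartheta\le Z_j-\tilde Z_j\le2M\vartheta,\qquad \tilde Z_j=c_0+[\xi+C]^++g_j,\qquad \vartheta(\xi,x)=\sum_i\big[|\xi x'_i|-1\big]^+ . \tag{5}$$

The computable number $\bar\eta=c_0+C+\xi_\alpha$ completes the definition of a normal model.

### 3.3. Main theorem

Fix $(\rho,t)$. Write $f(\eta,x)$ for (1), put $\bar f=f(\bar\eta,0)$, and define

$$F(x)=\kappa K\,\mathrm EP(\xi,x)+\mathrm E\big\langle\big(R(\xi,x,x_j^\pm)\big)_j\big\rangle . \tag{6}$$

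Let $\psi(\xi)=\kappa$ for $\xi>\xi_\alpha$, and $\psi(\xi)=1-\rho$ otherwise.

**Proposition 3.3.** For all $(\eta,x)\in\mathbb R\times X$,

$$f(\eta,x)\ge\bar f+F(x)+\mathrm E[\psi\vartheta],\qquad f(\bar\eta,x)\le\bar f+F(x)+2M\kappa\,\mathrm E\vartheta .$$

*Proof.* For an integrable loss $Z$ we have $[Z-\eta]^+\ge(Z-\eta)\mathbf 1_{\{\xi>\xi_\alpha\}}$. Hence

$$(1-\rho)\mathrm EZ+\rho\Big(\eta+\frac{\mathrm E[Z-\eta]^+}{1-\alpha}\Big)\ge\mathrm E[\psi Z]. \tag{7}$$

Equality holds if $Z\ge\eta$ for $\xi>\xi_\alpha$ and $Z\le\eta$ otherwise. This is the case for $Z=\tilde Z_j$ and $\eta=\bar\eta$. Indeed, $P$ is nonnegative and vanishes for $\xi\le\xi_\alpha$. The rewards contribute at most 1 in absolute value, and only for $|\xi|>2C$, where $c_0+[\xi+C]^+$ differs from $\bar\eta$ by more than 1.

At $x=0$ we have $g_j=\vartheta=0$, so $\bar f=\mathrm E[\psi\,(c_0+[\xi+C]^+)]$. The supports of $P$ and $R$ and the symmetry of $\xi$ now give

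$$\sum_jt_j\mathrm E[\psi\tilde Z_j]=\bar f+F(x).$$

The first inequality follows from (5) and (7). For the second, note that adding a variable $Y\ge0$ to $Z$ increases the left-hand side of (7) by at most $\kappa\,\mathrm EY$. □

**Proposition 3.4.**

(i) If $x\in X$ and $F(x)<0$, then $x_0>0$, and there is $(m,b)\in\mathcal R$ with $\ell_b(\rho,t)<0$ and $v>1/(2(m+C+1))$.

(ii) If $(m,b)\in\mathcal R$ and $\ell_b(\rho,t)<0$, then there are points $x\in X$ with $v=1/(m+C)$ and arbitrarily small $\|x'\|$ such that $f(\bar\eta,x)<\bar f$.

*Proof.* (i) The rewards vanish for $x_0=0$, so $x_0>0$. The term subtracted in $R$ is at most $x_0U$ and vanishes for $\xi\le3U$. The weights in $\langle\cdot\rangle$ are nonnegative and sum to at most $2\kappa$. Thus $F(x)<0$ implies

$$K\,\mathrm EP<2x_0U\Pr(\xi>3U)\le2x_0Ue^{-9U^2/2}.$$

The normal density is at least $e^{-2U^2}/3$ on $[0,2U]$. Therefore every interval $J\subset[0,2U]$ with $P\ge x_0\Lambda_J$ satisfies

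$$|J|^2<\frac{24}{K}\,Ue^{-5U^2/2}\le\frac{\delta^2}{U^2}. \tag{8}$$

Let $u_i\ge C$ be an integer nearest to $w_i$. By (8) and Proposition 3.2,

$$|w_i-u_i|<\delta/U,\qquad |w_l-w_iw_k|<w_i\delta/U\le\delta\quad\big((i,k,l)\in\mathcal T\big).$$

It follows that $|e_0+\sum_ie_iu_i|\le\delta\sum_i|e_i|<1$, and

$$|u_l-u_iu_k|\le|u_l-w_l|+|w_l-w_iw_k|+w_i|w_k-u_k|+u_k|w_i-u_i|<5\delta<1 .$$

The left-hand sides are integers, so $u$ solves (3). Hence (2) holds for some $(m,b)\in\mathcal R$ and $N\ge1$. In particular,

$$w_j^\pm-w_2\ge Na_j^\pm(b).$$

Suppose that $\ell_b(\rho,t)\ge0$. Where $\Gamma\le0$, all the values $R(\xi,x,x_j^\pm)$ are nonnegative. Where $\Gamma>0$, we have $R(\xi,x,x_j^\pm)\ge x_j^\pm-x_2$, since $x_j^\pm\le H$. There the second integrand in (6) is at least $x_0N\langle a(b)\rangle=x_0N\ell_b(\rho,t)\ge0$. This gives $F(x)\ge0$, a contradiction. So $\ell_b(\rho,t)<0$.

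Finally, if $v\le1/(2w_1)$, then Proposition 3.2(iii) gives an interval of length $1/(2w_1)>\delta/U$, contrary to (8). Thus $v>1/(2w_1)>1/(2(m+C+1))$.

(ii) Choose $N$ such that the numbers $a_j^\pm=Na_j^\pm(b)+1$ are integers and $\langle a\rangle<0$. For sufficiently large $u_2$, equations (2) define an element of $\mathcal E$. Extend it to a solution $u$ of (3), and put $U=\sum_iu_i$. For $Q,\varepsilon>0$ let

$$x_0=\varepsilon,\qquad x_i=\varepsilon u_i,\qquad p_0=\varepsilon Q,\qquad p_1=5\varepsilon QU,\qquad v=1/u_1 .$$

For fixed $Q$ and small $\varepsilon$ this point lies in $X$, and $P\equiv0$ by Proposition 3.2. We have

$$\Gamma/\varepsilon=\min\{Q(\xi-5U),\ \xi-3U\}.$$

The function $R(\xi,x,x_j^\pm)/\varepsilon$ does not depend on $\varepsilon$ and is bounded by $U$ in absolute value. As $Q\to\infty$, it tends to 0 for $\xi<5U$ and to $u_j^\pm-u_2=a_j^\pm$ for $\xi>5U$. Hence

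$$F(x)/\varepsilon\to\langle a\rangle\Pr(\xi>5U)<0 .$$

Fix $Q$ for which $F(x)/\varepsilon<0$, and let $\varepsilon\to0$. Since $\mathrm E|\xi|<\infty$, dominated convergence gives $\mathrm E\vartheta=o(\varepsilon)$. By Proposition 3.3, $f(\bar\eta,x)<\bar f$ for all small $\varepsilon$. □

**Theorem 3.5.** Fix $d\ge0$ and a rational $\alpha\in(0,1)$. For sets $\mathcal G,\mathcal L\subset[0,1]\times\Delta_d$, the following are equivalent:

(a) $\mathcal G$ and $\mathcal L$ are the global and the local stability region of a normal model;

(b) $\mathcal G=\mathcal G(\mathcal R)$ and $\mathcal L=\mathcal L(\mathcal R)$ for an enumerable system $\mathcal R$.

The model can always be chosen so that $\omega$ is one-dimensional, $\mu_0,\dots,\mu_d$ differ only in their means, $\Phi$ is Lipschitz and $\bar x=0$.

Moreover, every set $\mathcal G(\mathcal R)$ is both the global and the local stability region of such a model in which $\bar x$ is the only optimal first-stage decision at every parameter of the region.

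*Proof.* Proposition 3.1 shows that (a) implies (b). For the converse, take the model of Section 3.2.

If $(\rho,t)\in\mathcal G(\mathcal R)$, then $F\ge0$ on $X$ by Proposition 3.4(i), and the reference point is optimal by Proposition 3.3. Otherwise Proposition 3.4(ii) gives a better point. So the global region is $\mathcal G(\mathcal R)$.

If $(\rho,t)\in\mathcal G_{m_0}(\mathcal R)$, every violated inequality has level less than $m_0$. By Proposition 3.4(i), $F\ge0$ on the neighbourhood $\{x\in X:\ v\le1/(2(m_0+C))\}$ of $\bar x$. The reference point is therefore a local minimizer. If $(\rho,t)\notin\mathcal L(\mathcal R)$, inequalities of arbitrarily high level are violated. Proposition 3.4(ii) then gives better points arbitrarily close to the reference point. So the local region is $\mathcal L(\mathcal R)$.

For the last assertion, delete the variable $v$ and the penalty $P_0$. Propositions 3.3 and 3.4 remain valid without their statements about $v$. Outside $\mathcal G(\mathcal R)$ there are now better points arbitrarily close to the reference point. On $\mathcal G(\mathcal R)$ we have $f(\eta,x)\ge\bar f+\mathrm E[\psi\vartheta]$. The last term is positive for $x\ne0$, because $\xi$ is unbounded above. □

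## 4. CONTAMINATION TECHNIQUES AND COMPUTABILITY

### 4.1. Critical weights, local optimality and derivatives

A set is *effectively closed* if its complement is the union of a recursively enumerable family of open rational boxes. It is an *effective $F_\sigma$ set* if it is the union of a sequence of effectively closed sets whose families of boxes are listed by a single algorithm.

**Corollary 4.1.** Fix a rational $\rho\in[0,1]$. Sets $A,A'\subset\Delta_d$ are the sections at $\rho$ of the global and the local stability region of a normal model if and only if both are convex, $A\subset A'$, $A$ is effectively closed and $A'$ is an effective $F_\sigma$ set. For $d=0$, the same conditions characterize the two regions as subsets of the interval $0\le\rho\le1$.

*Proof.* The sections of the sets $\mathcal G_m(\mathcal R)$ are convex, increasing in $m$ and effectively closed uniformly in $m$. This proves necessity.

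Conversely, write $A'=\bigcup_{m\ge0}A_m$ with uniformly effectively closed sets $A=A_0\subset A_1\subset\cdots$. Let $\mathcal R$ consist of the pairs $(m,b)$ with $b_j=b'_j$ for all $j$ and $\sum_jb_jt_j>0$ on $A_m$. By compactness, the last condition holds exactly when finitely many of the boxes listed for $A_m$ cover the rational polytope $\{t\in\Delta_d:\sum_jb_jt_j\le0\}$. Hence $\mathcal R$ is enumerable.

By strict separation, the inequalities of level $m$ describe $\operatorname{conv}A_m$. The two sections are therefore $\operatorname{conv}A=A$ and $\bigcup_m\operatorname{conv}A_m=A'$, and Theorem 3.5 applies. For $d=0$, use the same argument with $(1-\rho,\rho)$ in place of $t$ and with coefficients $(b_0,b_0')$. □

For example, Chaitin's halting probability $\Omega$ is a noncomputable limit of a computable increasing sequence of rationals [4]. There is thus a model with rational data and one normal random variable in which a given solution is optimal exactly for $\rho\ge\Omega$. In another such model, a solution remains optimal exactly up to the contamination weight $1-\Omega$.

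Let $E_1,E_2,\dots$ be a standard numbering of the recursively enumerable subsets of $\mathbb Z_+$. The set $\{n:E_n=\emptyset\}$ is $\Pi^0_1$-complete, and $\{n:E_n\text{ is finite}\}$ is $\Sigma^0_2$-complete. The latter is undecidable even with an oracle for the halting problem [21].

**Corollary 4.2.** In every normal model, the rational points of $\mathcal G$ form a $\Pi^0_1$ set and those of $\mathcal L$ form a $\Sigma^0_2$ set. There is a model with $d=1$ in which both sets are complete for their classes. In this model, an oracle for the halting problem decides global optimality of the reference point at rational parameters, but does not decide its local optimality.

*Proof.* The first statement follows from Proposition 3.1. For $d=1$, every rational affine function of $(\rho,t_1)$ has the form $\ell_b$. For each $n\ge1$ and each $m\in E_n$, put into $\mathcal R$ the inequality

$$t_1-\frac{2\rho}{n}+\frac1{n^2}-\frac1{n^2(n+1)^2}\ge0$$

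with level $m$. At $(\rho,t_1)=(1/k,1/k^2)$ its left-hand side is $(1/k-1/n)^2-1/(n(n+1))^2$, which is negative exactly for $k=n$. So $(1/n,1/n^2)$ belongs to $\mathcal G(\mathcal R)$ if and only if $E_n$ is empty, and to $\mathcal L(\mathcal R)$ if and only if $E_n$ is finite. Apply Theorem 3.5. □

We turn to the derivative used in the contamination bounds. Let $\varphi(\rho,\mu)$ be the optimal value under a distribution $\mu$, and put

$$\varphi'(\rho,\mu;\nu-\mu)=\lim_{\tau\to0+}\frac{\varphi(\rho,(1-\tau)\mu+\tau\nu)-\varphi(\rho,\mu)}{\tau}.$$

The limit exists by concavity in $\tau$.

**Corollary 4.3.** For every $\gamma>0$ there are a normal model with $d=1$ and a distribution $\nu$ concentrated at one rational scenario with the following properties. For all $x\in X$ and $t\in\Delta_1$, the function $\Phi$ is continuous at $h-Tx$ almost surely under $\mu^t$. No algorithm, given rational $(\rho,t)$, approximates $\varphi'(\rho,\mu^t;\nu-\mu^t)$ with error less than $\gamma$.

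*Proof.* Take the model constructed for Corollary 4.2. There $\bar f$ depends only on $\rho$. Choose an integer $B\ge2\gamma+\max_\rho\bar f$, and add a separate row with value function

$$\min\{By:\ y-y'=z,\ y\in\mathbb Z_+,\ y'\ge0\}.$$

Under $\mu_0$ and $\mu_1$, give this row the right-hand side $z=-1$. The losses are unchanged, and the continuity assertion holds. Under $\nu$, let $z=x_0$ and let all the other right-hand sides be zero. The loss under $\nu$ is then 0 for $x_0=0$ and $B$ for $x_0>0$. For every $\eta$, the objective $f(\eta,x;\rho,\nu)$ is at least this loss.

Let $(\rho,t_1)=(1/n,1/n^2)$, and write $\varphi_n(\tau)$ for the optimal value under $(1-\tau)\mu^t+\tau\nu$. If $E_n=\emptyset$, then $\varphi_n(0)=\bar f$. Since $f(\bar\eta,0;\rho,\nu)=\rho\bar\eta\le\bar f$, the derivative is at most 0.

If $E_n\ne\emptyset$, then $\varphi_n(0)<\bar f$. By Propositions 3.3 and 3.4(i), $f(\eta,x;\rho,\mu^t)\ge\bar f$ whenever $x_0=0$. Therefore

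$$\varphi_n(\tau)\ge\min\{(1-\tau)\bar f,\ (1-\tau)\varphi_n(0)+\tau B\}.$$

For small $\tau$ the second term is the smaller one, so the derivative is at least $B-\bar f\ge2\gamma$. An approximation with error less than $\gamma$ would thus decide whether $E_n$ is empty. □

These instances meet the continuity and moment assumptions under which the derivative formula of [2, Theorem 3.1] was proved. Their optimal values under $\mu^t$ can be approximated to any accuracy by a grid search, because the objective is Lipschitz. What cannot be computed is the minimum over the set of exact optimal solutions which appears in that formula.

### 4.2. The role of the assumptions

The construction uses integer recourse, a random technology matrix and an unbounded support. We show that, with one random variable, none of them can be dropped.

Recall that a planar set definable in an o-minimal expansion of the real field has a boundary consisting of finitely many points and $C^1$ arcs. In contrast, Theorem 3.5 realizes the region given by $t_1\ge2\rho/n-1/n^2$ for all $n\ge1$, which has infinitely many corners.

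**Proposition 4.4.** Consider a normal model with one-dimensional $\omega=\xi$. Both stability regions are definable in an o-minimal expansion of the real field in each of the following cases:

(i) there are no integer recourse variables;

(ii) the distribution of $\xi$ is replaced by its truncation to a bounded interval;

(iii) the matrices $T_j$ are deterministic.

*Proof.* We work in the Pfaffian closure of the real field with restricted analytic functions. It is o-minimal and defines the exponential function and the normal distribution function [22]. By linear growth, there is a compact interval $I$ which contains the $\alpha$-quantiles of the loss for all $x$ and $t$, and has $\bar\eta$ in its interior. Both regions are first-order definable from the restriction of (1) to $I\times X$. It therefore suffices to show that $\mathrm EY$ is definable on $I\times X$ for $Y=Z_j$ and $Y=[Z_j-\eta]^+$.

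In cases (i) and (ii), only finitely many affine pieces of $\Phi$ occur. Hence the range of $\xi$ splits into a bounded number of intervals, with endpoints semialgebraic in $(\eta,x)$, on which $Y$ is affine in $\xi$ with semialgebraic coefficients. The normal density $\phi(\xi)$ and the function $\xi\phi(\xi)$ have definable antiderivatives. So $\mathrm EY$ is definable.

In case (iii), this argument treats any bounded range of $\xi$. By symmetry it remains to treat the right tail. Write $h_j(\xi)=h^0+\xi h^1$. For $k\in\mathbb Z_+$ and $z$ in a bounded rational box, the function

$$\Phi(kh^1+z)-k\Phi_{LP}(h^1)$$

is bounded, and its graph is definable in $(\mathbb R,+,<,\mathbb Z)$. By quantifier elimination [23], the graph is a Boolean combination of inequalities between terms built from rational affine functions and integer parts. On each residue class of $k$ modulo a suitable integer $N$, every such term is a multiple of $k$ plus a bounded function of the remaining variables. The displayed function is consequently $N$-periodic in $k$ for large $k$, uniformly in $z$.

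It follows that $Z_j(x,\xi+N)-Z_j(x,\xi)$ is a constant for all $x\in X$ and all $\xi$ beyond some $\xi_0$. After increasing $\xi_0$, the same holds for $[Z_j-\eta]^+$ with $\eta\in I$. Indeed, either $Z_j$ is eventually periodic, or it tends uniformly to $+\infty$ or $-\infty$. Thus

$$\int_{\xi_0}^\infty Y\phi\,d\xi=\text{const}+\int_{\xi_0}^{\xi_0+N}Y(\xi)\sum_{k\ge0}\phi(\xi+kN)\,d\xi .$$

The series is an entire function, so the argument used for a bounded range applies to the last integral. □

**Remark 4.5.** Theorem 3.5 concerns exact optimality. The improvements found in Proposition 3.4(ii) come from remote tails and can be extremely small. The constructed distributions of $(h,T)$ are degenerate, being driven by one factor. We make no claim that the same regions occur with nonsingular covariance matrices.

## REFERENCES

[1] C. E. Blair and R. G. Jeroslow: The value function of a mixed integer program: I. Discrete Math. *19* (1977), 121–138.

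[2] M. Branda: Local stability and differentiability of the Mean–Conditional Value at Risk model defined on the mixed–integer loss functions. Kybernetika *46* (2010), 362–373.

[3] C. Buchheim: On the complexity of two-stage stochastic linear optimization with small second stage. arXiv:2605.25028, 2026.

[4] G. J. Chaitin: A theory of program size formally identical to information theory. J. ACM *22* (1975), 329–340.

[5] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos: Sensitivity theorems in integer linear programming. Math. Programming *34* (1986), 251–264.

[6] J. Dupačová: Stability and sensitivity-analysis for stochastic programming. Ann. Oper. Res. *27* (1990), 115–142.

[7] M. Dyer and L. Stougie: Computational complexity of stochastic programming problems. Math. Programming *106* (2006), 423–432.

[8] G. A. Hanasusanto, D. Kuhn, and W. Wiesemann: A comment on "Computational complexity of stochastic programming problems". Math. Programming *159* (2016), 557–569.

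[9] K. Jansen, K.-M. Klein, and A. Lassota: The double exponential runtime is tight for 2-stage stochastic ILPs. arXiv:2008.12928, 2020.

[10] R. G. Jeroslow: There cannot be any algorithm for integer programming with quadratic constraints. Oper. Res. *21* (1973), 221–224.

[11] R. G. Jeroslow and J. K. Lowe: Modelling with integer variables. Math. Programming Study *22* (1984), 167–184.

[12] Yu. V. Matiyasevich: Hilbert's Tenth Problem. MIT Press, Cambridge 1993.

[13] N. E. Mnëv: The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In: Topology and Geometry – Rohlin Seminar, Lecture Notes in Math. 1346, Springer, Berlin 1988, pp. 527–543.

[14] K. G. Murty and S. N. Kabadi: Some NP-complete problems in quadratic and nonlinear programming. Math. Programming *39* (1987), 117–129.

[15] J. Purcell, Z. Li, and T. Cubitt: Chaitin phase transition. arXiv:2410.02600, 2024.

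[16] D. Richardson: Some undecidable problems involving elementary functions of a real variable. J. Symbolic Logic *33* (1968), 514–520.

[17] R. T. Rockafellar and S. Uryasev: Conditional value-at-risk for general loss distributions. J. Banking and Finance *26* (2002), 1443–1471.

[18] W. Römisch: Stability of stochastic programming problems. In: Stochastic Programming (A. Ruszczyński and A. Shapiro, eds.), Elsevier, Amsterdam 2003, pp. 483–554.

[19] R. Schultz: On structure and stability in stochastic programs with random technology matrix and complete integer recourse. Math. Programming *70* (1995), 73–89.

[20] R. Schultz and S. Tiedemann: Conditional value-at-risk in stochastic programs with mixed-integer recourse. Math. Programming *105* (2006), 365–386.

[21] R. I. Soare: Recursively Enumerable Sets and Degrees. Springer, Berlin 1987.

[22] P. Speissegger: The Pfaffian closure of an o-minimal structure. J. Reine Angew. Math. *508* (1999), 189–211.

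[23] V. Weispfenning: Mixed real-integer linear quantifier elimination. In: Proc. ISSAC 1999, ACM, New York 1999, pp. 129–136.
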